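# When Does Feature Robust Optimal Transport Avoid the Curse of Dimensionality?

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-robust optimal transport (FROT) seeks one transport plan that minimizes the largest cost among several groups of features. It was introduced for high-dimensional data, yet its distance is equivalent to the Wasserstein distance and has the same worst-case convergence rate. In this paper, we determine the sample complexity of FROT at each individual pair of compactly supported densities. For squared Euclidean costs, the sample size needed for accuracy $\varepsilon$ is the exponential of a logarithmic barrier for the FROT linear program, up to constants and a nearly parametric term. Generically, the rate is therefore $n^{-2/s}$, where $s\ge5$ is the dimension of the selected groups alone, whatever the ambient dimension $d$. For $s\le3$ we obtain an oracle property and a limit law. A borderline group can count for half of its dimension, and any fixed entropic smoothing of the feature weights restores the rate $n^{-2/d}$. The same formula gives the sharp rate for the subspace robust Wasserstein distance. Finally, with $L$ noise features, we locate the signal strength at which the required sample size jumps from nearly logarithmic to exponential in $L$.

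## 1 Introduction

Optimal transport (OT) is usually computed between samples rather than between the distributions that generated them. In high dimensions this causes a large bias. For $d\ge5$, the empirical squared Wasserstein distance converges at the rate $n^{-2/d}$, even when one distribution is a translate of the other [4, 5].

Several robust variants of OT respond by concentrating on the directions in which the distributions differ. The subspace robust Wasserstein distance (SRW) of Paty and Cuturi [2] evaluates a plan on its worst $k$-dimensional projection. FROT, due to Petrovich et al. [1], evaluates it on its worst group of features. Avoiding the curse of dimensionality is the stated purpose of FROT, but [1] contains no sampling analysis.

There are two reasons for doubt. First, the FROT distance lies between $L^{-1/2}W_2$ and $W_2$, so nothing is gained when the two distributions coincide. Second, a group that is irrelevant to the population problem cannot simply be deleted from the empirical problem. If we match the samples on a signal feature alone, independent noise features are paired at random, and their cost may exceed that of the signal.

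In this paper, we ask which features determine the sample complexity of FROT. The answer is that each group must be matched only to a precision set by its *slack*, the amount by which its cost falls short of the maximum. A group with positive slack affects the constant in the convergence rate but not the exponent. We prove an explicit formula in terms of these slacks, with upper and lower bounds for every pair of compactly supported densities. It requires no smoothness and no independence between groups.

## 2 Background

This section fixes the notation. We write $\pi(f)=\int f\,d\pi$ and $|u|_\Omega^2=u^\top\Omega u$. The set of couplings of $\mu$ and $\nu$ is $U(\mu,\nu)$.

**FROT:** A point $x=(x^{(1)},\dots,x^{(L)})$ lies in a product $\mathcal X$ of compact metric spaces. For $p\ge1$, let $c_\ell(x,y)=\operatorname{dist}(x^{(\ell)},y^{(\ell)})^p$. For $\alpha$ in the probability simplex $\Sigma^L$, let $T_\alpha(\mu,\nu)$ be the OT value for the cost $\sum_\ell\alpha_\ell c_\ell$. By the minimax theorem, the $p$th power of the feature robust Wasserstein distance is
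$$
F=\min_{\pi\in U(\mu,\nu)}\max_\ell\pi(c_\ell)=\max_{\alpha\in\Sigma^L}T_\alpha(\mu,\nu).\tag{1}
$$
Let $\mu_n,\nu_n$ be the empirical measures of two independent samples of size $n$. We denote their value by $F_n$.

**Selected and tight groups:** Group $\ell$ is *selected* if $\alpha_\ell>0$ for some maximizer in (1). It is *tight* if $\pi(c_\ell)=F$ for every optimal plan. Selected groups are tight, because $F=T_\alpha\le\sum_\ell\alpha_\ell\pi(c_\ell)\le F$ for optimal $\alpha$ and $\pi$. By averaging, some maximizer is positive on all selected groups, and some optimal plan has $\pi(c_\ell)<F$ on all groups that are not tight.

For example, suppose that a group is independent of the others under both laws, and that its own OT cost is less than $F$. Coupling it optimally and independently of the rest shows that it is not tight.

**Robust quadratic costs:** On $\mathbb R^d$, put $V(\pi)=\int(x-y)(x-y)^\top d\pi$. Let $\mathcal K$ be a compact convex set of matrices $0\preceq\Omega\preceq I$ that contains some $\Omega_0\succeq I/d$. Let $h$ be continuous and convex on $\mathcal K$, with $|h|\le H$. For symmetric $M$, define
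$$
\Phi(M)=\max_{\Omega\in\mathcal K}\{\langle\Omega,M\rangle-h(\Omega)\}.
$$
If $T_\Omega$ is the OT value for $|x-y|^2_\Omega$, the minimax theorem again gives
$$
F=\min_{\pi\in U(\mu,\nu)}\Phi(V(\pi))=\max_{\Omega\in\mathcal K}\{T_\Omega(\mu,\nu)-h(\Omega)\}.\tag{2}
$$
This covers three problems.

- FROT with $p=2$ and group dimensions $d_\ell$ has $\mathcal K=\{\operatorname{diag}(\alpha_1I_{d_1},\dots,\alpha_LI_{d_L}):\alpha\in\Sigma^L\}$ and $h=0$.
- Smoothed FROT, which [1] solves by the Frank–Wolfe algorithm, has the same $\mathcal K$ and $h=\eta\sum_\ell\alpha_\ell\log\alpha_\ell$. Its objective is $\eta\log\sum_\ell e^{\pi(c_\ell)/\eta}$.
- The squared SRW has $\mathcal K=\{0\preceq\Omega\preceq I:\operatorname{tr}\Omega=k\}$ and $h=0$. Here $\Phi$ is the sum of the $k$ largest eigenvalues.

## 3 Main Results

We first treat quadratic costs, then general distances, and finally a growing number of features. The proofs follow the references.

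### 3.1 The Sample Complexity of FROT

In the setting (2), define
$$
N(\varepsilon)=\min\big\{(\det S)^{-1/2}:\ S\succ0,\ \pi\in U(\mu,\nu),\ \Phi(V(\pi)+S)\le F+\varepsilon\big\}.\tag{3}
$$
The matrix $S$ describes an additional matching error that the objective can absorb.

For FROT, the constraint bounds the trace of each diagonal block of $S$. Hadamard's inequality and the inequality of arithmetic and geometric means give
$$
N(\varepsilon)=\min_\pi\ \prod_{\ell=1}^L\left(\frac{d_\ell}{F+\varepsilon-\pi(c_\ell)}\right)^{d_\ell/2},\tag{4}
$$
where the minimum is over plans that make every denominator positive. Recall from [1] that FROT is the linear program of minimizing $t$ subject to $\pi(c_\ell)\le t$. Up to an additive constant, $\log N(\varepsilon)$ is the minimum of its weighted logarithmic barrier at the level $t=F+\varepsilon$.

**Theorem 1.** *In the setting (2), let $\mu,\nu$ be supported in the unit ball of $\mathbb R^d$, and let $0<\varepsilon\le1/2$.*

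*(a) If $n\ge C\big(N(\varepsilon)+\varepsilon^{-2}\log^2(1/\varepsilon)\big)$, then $\mathbb E|F_n-F|\le\varepsilon$.*

*(b) If $\mu,\nu$ have densities and $\mathbb EF_n-F\le\varepsilon$, then $n\ge cN(\varepsilon)$.*

*Here $C$ depends only on $d$ and $H$. The constant $c>0$ depends only on $d$ and on a number $b$ such that each density is at most $b$ with probability at least $7/8$ under its own law.*

The unit ball is only a normalization. The growth of $N(\varepsilon)$ can be bounded from an optimal solution of (2).

**Corollary 2.** *Let $\mu,\nu$ have compactly supported densities on $\mathbb R^d$. With constants independent of $n$,*
$$
n^{-2/s_-}\lesssim\mathbb EF_n-F\le\mathbb E|F_n-F|\lesssim n^{-2/s_+}+n^{-1/2}\log n
$$
*in each of the following cases.*

*(i) For FROT with $p=2$, $s_-$ is the total dimension of the selected groups and $s_+$ is that of the tight groups.*

*(ii) For SRW, $s_-=k$ and $s_+=\#\{i:\lambda_i\ge\lambda_k\}$, where $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $V(\pi)$ for an optimal plan.*

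*(iii) For smoothed FROT with fixed $\eta>0$, $s_-=s_+=d$.*

Thus SRW has the exact rate $n^{-2/k}$ whenever $k\ge5$ and $\lambda_k>\lambda_{k+1}$. In (iii), $F$ is the smoothed population value, so the slower rate is entirely a sampling effect. For FROT, the two exponents generically agree.

**Proposition 3.** *Let $p=2$, and let $\mu,\nu$ be compactly supported on $\mathbb R^d$. After Lebesgue-almost every translation of $\nu$, all tight groups are selected.*

When $s_-<s_+$, the true exponent can lie strictly between the two. Section 5 computes such a case from Theorem 1.

### 3.2 General Distances and the Oracle Property

Unlike SRW, FROT allows any distance in each group. The groups that are not tight may even be infinite-dimensional.

Let $A$ be the set of tight groups, and let $F_n^A$ be the empirical value computed from these groups alone. Let $\widehat\alpha$ be a measurable maximizer of the empirical version of (1).

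Fix $x_0\in\mathcal X$. Let $\Theta$ be the set of triples $(\alpha,f,g)$ in which $\alpha\in\Sigma^L$, $f(x_0)=0$, and $f,g$ are each other's $c$-transforms for $c=\sum_\ell\alpha_\ell c_\ell$. Kantorovich duality gives $F=\max_\Theta\{\mu(f)+\nu(g)\}$. We denote the set of maximizers by $\Theta^*$.

**Theorem 4.** *Suppose that the tight groups take values in Euclidean cubes of total dimension $s$, and the others in arbitrary compact metric spaces. Put $\beta=\min(p,2)$. With constants independent of $n\ge2$,*
$$
\mathbb E|F_n-F|+\mathbb E\sum_{\ell\notin A}\widehat\alpha_\ell\ \lesssim\
\begin{cases}n^{-\beta/s},&s>2\beta,\\ n^{-1/2}\log n,&s=2\beta,\\ n^{-1/2},&s<2\beta.\end{cases}
$$
*If $s<2\beta$, then $\sqrt n(F_n-F_n^A)\to0$ in probability, and*
$$
\sqrt n(F_n-F)\ \xrightarrow{\ d\ }\ \max_{(\alpha,f,g)\in\Theta^*}\{\mathbb G_\mu(f)+\mathbb G_\nu(g)\},
$$
*where $\mathbb G_\mu,\mathbb G_\nu$ are independent Brownian bridges. The limit is centered Gaussian if $\Theta^*$ is a singleton.*

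For $s<2\beta$, FROT therefore behaves to first order as if the tight groups had been known in advance.

### 3.3 Application: Many Noise Features

The preceding constants depend on the number of groups. We now let this number grow.

Consider one fixed signal group with OT cost $F_0$, and append $L$ noise groups. Under both $\mu$ and $\nu$, the noise groups are independent of the signal and i.i.d., with a fixed law $\lambda$ on a compact metric space. Then $F=F_0$ for every $L$. With $c=\operatorname{dist}^p$ on the noise space, define the information-constrained cost [18, 19]
$$
D(r)=\min\{\gamma(c):\ \gamma\in U(\lambda,\lambda),\ \mathrm{KL}(\gamma\,\|\,\lambda\otimes\lambda)\le r\}.
$$

**Theorem 5.** *If $L\to\infty$, $n/\log L\to\infty$ and $(\log n)/L\to r\in[0,\infty)$, then*
$$
F_n\longrightarrow\max\{F_0,D(r)\}\quad\text{in }L^1.
$$

The threshold is $D(0)$, the cost of pairing a noise feature at random. If $F_0\ge D(0)$, any $n\gg\log L$ gives consistency. If $F_0<D(0)$, exponentially many samples are necessary. For uniform $\{0,1\}$-valued noise and $F_0<1/2$, the critical value of $(\log n)/L$ is $\log2-H_2(F_0)$, where $H_2$ is the binary entropy in nats.

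## 4 Related Work

**Empirical OT:** The rate $n^{-2/d}$ for quadratic costs is due to Chizat et al. [4]. Manole and Niles-Weed [5] extended it to other smooth costs and proved lower bounds. Hundrieser, Staudt and Munk [6] showed that the rate improves when one of the measures has low-dimensional support. In Corollary 2, both measures have full dimension.

**Robust OT:** General min–max formulations are studied in [2, 3]. Vasan [9] obtained nearly sharp dimension-free rates, logarithmic in $n$, for the SRW distance between a measure and its own sample. Max–min distances have rates governed by the dimension of the projection [8], but they use a separate plan for each projection. FROT and SRW require one plan to serve all groups or projections.

The closest result to Theorem 4 is the limit law of Hundrieser et al. [7] for suprema of OT values over a family of costs. It assumes that the potentials of the whole family form a Donsker class. For quadratic FROT with densities, this restricts the *ambient* dimension to at most three. Our limit has the same form, but only the tight groups are restricted.

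**Proof techniques:** Lemma 7 is a determinant optimality condition of the Kiefer–Wolfowitz type [14]. The lower bound uses Minty's change of variables, as in the analysis of regularized OT in [11, 12]. The upper bound uses dyadic matching [13] and an exchange of coordinates between two samples from a plan. Such an exchange also appears in Kato and Wang [10]. The entropy estimate in Theorem 4 follows [4, 5, 6], and Theorem 5 adapts the usual arguments of rate–distortion theory. The new ingredients are the program (3), whose optimizer supplies the geometry for both bounds, and the use of slack to pay for discretizing the remaining groups.

## 5 Examples

Throughout this section, $p=2$.

### 5.1 A Shift in One Group

Let $\mu$ have a compactly supported density. Let $\nu$ be its translate by a vector of length $\delta\le1/2$ in the first group, whose dimension is $s\ge5$. The translation plan has costs $(\delta^2,0,\dots,0)$, and each of these is minimal. Hence (4) gives
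$$
N(\varepsilon)\asymp\varepsilon^{-s/2}(\varepsilon+\delta^2)^{-(d-s)/2}.
$$
By Theorem 1, uniformly in $\delta$,
$$
\mathbb E|F_n-F|\asymp\min\big\{n^{-2/d},\ (n\delta^{d-s})^{-2/s}\big\}.
$$
The faster rate takes over at $n\asymp\delta^{-d}$.

### 5.2 The Smoothing Parameter

Take two groups in the same example, fix $\delta>0$, and use smoothed FROT. Put $w=(1+e^{\delta^2/\eta})^{-1}$. The block traces $t_1,t_2$ of $S$ in (3) are constrained by
$$
(1-w)e^{t_1/\eta}+we^{t_2/\eta}\le e^{\varepsilon/\eta}.
$$
This region is convex, so its two intercepts determine $N(\varepsilon)$ up to constants. The first intercept lies in $[\varepsilon,2\varepsilon]$, and the second is $\eta\log(1+(e^{\varepsilon/\eta}-1)/w)$.

Choose $\eta=\delta^2/(\kappa\log(1/\varepsilon))$ with $\kappa>0$ and $\kappa\ne1$. As $\varepsilon\to0$, the second intercept has order $\varepsilon^{(1-\kappa)_+}$, so
$$
N(\varepsilon)\asymp\varepsilon^{-[s+(1-\kappa)_+(d-s)]/2}.
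$$
A logarithmically small $\eta$ thus suffices to recover the dimension $s$.

### 5.3 A Group That Counts for Half Its Dimension

Let $(U_1,U_2)$ be uniform on a centered ball of $\mathbb R^k\times\mathbb R^k$, with $k\ge3$. Put $v=\mathbb E|U_1|^2$, and choose $a$ with $|a|^2=v$. Let $\mu$ and $\nu$ be the laws of $(U_1,U_2)$ and $(U_1+a,U_1+U_2)$. A plan amounts to a coupling of $U$ with a copy $U'$, and
$$
\pi(c_1)=v+\mathbb E|U_1-U_1'|^2,\qquad
\pi(c_2)=v+\mathbb E|U_2-U_2'|^2-2\,\mathbb E\langle U_2,U_1'-U_1\rangle.
$$
Taking $U'=U$ shows that $F=v$. The first denominator in (4) is at most $\varepsilon$. By Cauchy–Schwarz, the second is at most $\varepsilon+2\sqrt{v\varepsilon}$.

Conversely, take $U_1'=U_1\cos\theta+U_2\sin\theta$ and $U_2'=U_2\cos\theta-U_1\sin\theta$, where $\theta>0$ is small and $2v(1-\cos\theta)=\varepsilon/2$. The denominators are then $\varepsilon/2$ and $\varepsilon/2+2v\sin\theta\asymp\sqrt\varepsilon$. Therefore $N(\varepsilon)\asymp\varepsilon^{-3k/4}$ and
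$$
\mathbb E|F_n-F|\asymp n^{-2/(k+k/2)}.
$$
The second group is tight but not selected, and it contributes $k/2$ to the effective dimension.

## 6 Conclusion

We characterized the sample complexity of empirical FROT and SRW by a determinant problem, which for FROT is the logarithmic barrier of its linear program. Groups with positive slack do not affect the exponent of the rate. This advantage disappears when the distributions coincide or the smoothing is fixed. With many noise features, subexponential sample sizes suffice only if the signal costs at least as much as randomly paired noise. Our lower bounds concern the empirical value $F_n$, and they leave open what other estimators can achieve at a given pair.

## Proof of Theorem 1

Let $B$ be the unit ball and $\pi^*$ an optimal plan. Constants denoted by $C$ depend only on $d$ and $H$. We represent empirical plans as $n\times n$ matrices and choose optimal ones measurably, for instance by minimizing the Frobenius norm.

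**Lemma 6.** *If $\widehat\pi\in U(\mu_n,\nu_n)$ is a measurable function of the samples, then $\bar\pi=\mathbb E\widehat\pi$ belongs to $U(\mu,\nu)$ and satisfies $\bar\pi\le n\,\mu\otimes\nu$.*

*Proof.* The marginals of $\bar\pi$ are $\mathbb E\mu_n=\mu$ and $\mathbb E\nu_n=\nu$. Each matrix entry is at most $1/n$, so $\widehat\pi\le n^{-1}\sum_{i,j}\delta_{(X_i,Y_j)}$. Take expectations. ∎

We record three facts about (3).

- The pair $(\pi^*,\varepsilon I/d)$ is feasible, since $\operatorname{tr}\Omega\le d$ on $\mathcal K$.
- Every feasible $S$ satisfies $\operatorname{tr}S\le d\langle\Omega_0,S\rangle\le d(F+\varepsilon+H)\le d(5+2H)$. By compactness, the minimum in (3) is attained.
- Averaging a feasible pair with $(\pi^*,0)$ gives $N(\varepsilon/2)\le2^{d/2}N(\varepsilon)$.

Fix a minimizer $(\pi^\circ,S)$ of (3), and put $P=S^{-1}$.

**Lemma 7.** *If $\Phi(M)\le F+\varepsilon$ and $\pi\in U(\mu,\nu)$, then $\langle P,M-V(\pi)\rangle\le d$. In particular, $S\succeq\varepsilon I/d^2$.*

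*Proof.* Set $\pi_t=(1-t)\pi^\circ+t\pi$ and $S_t=(1-t)S+t(M-V(\pi))$. Then
$$
V(\pi_t)+S_t=(1-t)(V(\pi^\circ)+S)+tM.
$$
By convexity of $\Phi$, the pair $(\pi_t,S_t)$ is feasible for small $t\ge0$. The derivative of $\log\det S_t$ at zero is therefore nonpositive, and it equals $\langle P,M-V(\pi)\rangle-d$. Taking $\pi=\pi^*$ and $M=V(\pi^*)+\varepsilon I/d$ gives $\operatorname{tr}P\le d^2/\varepsilon$. ∎

### Lower Bound

Apply Lemma 6 to an optimal empirical plan. Jensen's inequality gives $\Phi(V(\bar\pi))\le\mathbb EF_n\le F+\varepsilon$. Lemma 7 with $M=V(\bar\pi)$ then yields
$$
\int|x-y|_P^2\,d\bar\pi\le T_P(\mu,\nu)+d.
$$
Let $f,g$ be continuous Kantorovich potentials on $B$ for $T_P$, and put $R(x,y)=|x-y|_P^2-f(x)-g(y)\ge0$. Then $\bar\pi(R)\le d$, so the set $E=\{R\le2d\}\subset B\times B$ has $\bar\pi(E)\ge1/2$.

With $\bar\pi$-probability at least $3/4$, both marginal densities are at most $b$. Since $\bar\pi\le n\,\mu\otimes\nu$, it follows that
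$$
1/4\le nb^2\operatorname{vol}(E).\tag{5}
$$

Suppose that $(x,y)=(z+w,z-w)$ and $(x',y')=(z+w',z-w')$ both lie in $E$. The potentials cancel in the following expression:
$$
4d\ge R(x,y)+R(x',y')-R(x,y')-R(x',y)=2|w-w'|_P^2.
$$
For each $z\in B$, the admissible $w$ thus lie in an ellipsoid of volume $\operatorname{vol}(B)(2d)^{d/2}(\det S)^{1/2}$. The change of variables has Jacobian $2^d$, so
$$
\operatorname{vol}(E)\le2^d(2d)^{d/2}\operatorname{vol}(B)^2/N(\varepsilon).
$$
Together with (5), this proves (b).

### Upper Bound

Assume the condition on $n$ in (a), with a sufficiently large constant.

**Lemma 8.** *Let $Z_1,\dots,Z_n,Z_1',\dots,Z_n'$ be i.i.d. with any law on $B$. There is a permutation $\tau$, depending on these points, such that*
$$
\mathbb E\,\frac1n\sum_i|Z_i-Z'_{\tau(i)}|_P^2\le1.
$$

*Proof.* Apply $P^{1/2}$ and a rigid motion. The points then lie in a box $\prod_i[0,a_i]$, where $a_i=2s_i^{-1/2}$ and the $s_i$ are the eigenvalues of $S$. We have $1/C\le a_i\le2d/\sqrt\varepsilon$ and $\prod_ia_i=2^dN(\varepsilon)$.

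Choose a power of two $r_0$, depending only on $d$ and $H$, with $r_0\le\min_ia_i$ and $dr_0^2\le1/2$. Let $r_1$ be the smallest power of two exceeding $\max_ia_i$. For $r=r_0,2r_0,\dots,r_1$ in turn, match as many remaining points as possible within each dyadic cube of side $r$. All points are matched by the end.

At most $2^dm(r)$ cubes of side $r$ meet the box, where $m(r)=\prod_i\max(1,a_i/r)$. After stage $r$, the number of unmatched points in a cube is the absolute difference of the two sample counts. For a cube of probability $u$, its expectation is at most $\sqrt{2nu}$. By Cauchy–Schwarz, the expected unmatched fraction is at most $C\sqrt{m(r)/n}$. The expected matching cost is therefore at most
$$
\frac12+\frac C{\sqrt n}\sum_{r_0\le r<r_1}\psi(r),\qquad\psi(r)=r^2\sqrt{m(r)},
$$
where the sum is over powers of two.

On an interval where exactly $j$ of the $a_i$ exceed $r$, the continuous function $\psi$ is proportional to $r^{2-j/2}$. It thus decreases at least as fast as $r^{-1/2}$ while $j\ge5$, and it is nondecreasing afterwards. Hence
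$$
\sum_r\psi(r)\le C\psi(r_0)+\psi(r_1)\log_2(r_1/r_0)\le C\big(\sqrt{N(\varepsilon)}+\varepsilon^{-1}\log(1/\varepsilon)\big).
$$
The condition on $n$ completes the proof. ∎

Draw $2n$ independent pairs $(X_i,Y_i')$ and $(X_i',Y_i)$ from $\pi^\circ$. The $X_i$ and $Y_j$ form two independent samples from $\mu$ and $\nu$, and so do the $X_j'$ and $Y_i'$.

Apply Lemma 8 to the midpoints $Z_i=(X_i+Y_i')/2$ and $Z_j'=(X_j'+Y_j)/2$. For $\Omega\succeq0$,
$$
\begin{aligned}
&|X_i-Y_j|_\Omega^2+|X_j'-Y_i'|_\Omega^2-|X_i-Y_i'|_\Omega^2-|X_j'-Y_j|_\Omega^2\\
&\qquad=2(X_i-X_j')^\top\Omega\,(Y_i'-Y_j)
\le2|Z_i-Z_j'|_\Omega^2
\le2\langle\Omega,S\rangle\,|Z_i-Z_j'|_P^2.
\end{aligned}
$$
The two inequalities use $4u^\top\Omega v\le|u+v|^2_\Omega$ and $uu^\top\preceq|u|_P^2\,S$.

Set $j=\tau(i)$, average over $i$, and take expectations. Each of the first two terms contributes at least $\mathbb ET_\Omega(\mu_n,\nu_n)$. The averages of the two subtracted terms do not depend on $\tau$, and each has mean $\langle\Omega,V(\pi^\circ)\rangle$. Together with Lemma 6, this gives
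$$
T_\Omega(\mu,\nu)\le\mathbb ET_\Omega(\mu_n,\nu_n)\le\langle\Omega,V(\pi^\circ)+S\rangle.
$$
Subtracting $h(\Omega)$ and maximizing over $\mathcal K$, we obtain
$$
F\le\max_{\Omega\in\mathcal K}\{\mathbb ET_\Omega(\mu_n,\nu_n)-h(\Omega)\}\le F+\varepsilon.\tag{6}
$$

The value $T_\Omega(\mu_n,\nu_n)$ changes by at most $4/n$ when one observation changes. It is also $4$-Lipschitz in $\Omega$ for the operator norm. The set $\mathcal K$ has an $\varepsilon$-net of size at most $(C/\varepsilon)^{d^2}$. McDiarmid's inequality on this net yields
$$
\mathbb E\sup_{\Omega\in\mathcal K}\big|T_\Omega(\mu_n,\nu_n)-\mathbb ET_\Omega(\mu_n,\nu_n)\big|\le8\varepsilon+C\sqrt{\log(1/\varepsilon)/n}\le9\varepsilon.
$$
By (2) and (6), $\mathbb E|F_n-F|\le10\varepsilon$. Apply this with $\varepsilon/16$ and use $N(\varepsilon/16)\le4^dN(\varepsilon)$ to obtain (a). ∎

## Proof of Corollary 2

By Theorem 1, it suffices to prove $\varepsilon^{-s_-/2}\lesssim N(\varepsilon)\lesssim\varepsilon^{-s_+/2}$.

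In each case, (2) has a maximizer $\Omega^*$ of rank at least $s_-$. In (i), take weights that are positive on all selected groups. In (ii), every element of $\mathcal K$ has rank at least $k$. In (iii), all optimal weights are positive, because $T_\alpha$ is Lipschitz in $\alpha$ and $-t\log t$ has infinite slope at zero.

For a feasible pair in (3),
$$
F+\varepsilon\ge\langle\Omega^*,V(\pi)+S\rangle-h(\Omega^*)\ge F+\langle\Omega^*,S\rangle.
$$
In an eigenbasis of $\Omega^*$, at least $s_-$ diagonal entries of $S$ are therefore $O(\varepsilon)$, and the others are bounded. Hadamard's inequality gives $\det S\lesssim\varepsilon^{s_-}$.

For the other bound, we find an optimal plan $\pi^*$ and a matrix $S_0\succeq0$ of rank $d-s_+$ with $\Phi(V(\pi^*)+S_0)=F$. In (i), take a plan with slack in all groups that are not tight, and put a small multiple of the identity on those blocks. In (ii), let $S_0$ raise every eigenvalue below $\lambda_k$ to $\lambda_k$. In (iii), take $S_0=0$. The matrix $S_0+\varepsilon I/d$ is then feasible and has determinant $\gtrsim\varepsilon^{s_+}$. ∎

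## Proof of Proposition 3

Let $m$ be the mean of $\mu$ minus the mean of $\nu$. Translating $\nu$ by $v$ adds $t_\ell=|m^{(\ell)}-v^{(\ell)}|^2-|m^{(\ell)}|^2$ to the cost of every plan in group $\ell$. The value becomes
$$
F(t)=\min_\pi\max_\ell\{\pi(c_\ell)+t_\ell\}=\max_\alpha\{T_\alpha(\mu,\nu)+\alpha^\top t\}.
$$
If $\ell$ is not selected, the second formula shows that decreasing $t_\ell$ leaves $F(t)$ unchanged. If $\ell$ is tight, increasing $t_\ell$ strictly increases $F(t)$. Otherwise, an optimal plan for the new problem would be optimal for the old one and would have slack in group $\ell$.

With the other coordinates of $t$ fixed, both properties can hold for at most one value of $t_\ell$. This confines $v^{(\ell)}$ to a sphere. Fubini's theorem and a union over $\ell$ complete the proof. ∎

## Proof of Theorem 4

The functions appearing in $\Theta$ are uniformly bounded and equicontinuous, and $\Theta$ is closed. Hence it is compact for uniform convergence.

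Choose an optimal plan $\pi^*$ and $\sigma>0$ such that $\pi^*(c_\ell)\le F-\sigma$ for all $\ell\notin A$. For $\theta=(\alpha,f,g)\in\Theta$, define $\Delta(\theta)=F-\mu(f)-\nu(g)$. Then
$$
\Delta(\theta)\ge F-\sum_\ell\alpha_\ell\pi^*(c_\ell)\ge\sigma\sum_{\ell\notin A}\alpha_\ell.\tag{7}
$$

**Discretization.** Let $q:\mathcal X\to\mathcal X$ be a Borel map that keeps the tight coordinates and moves the others to a finite net. Choose the net, independently of $n$, so that $|c_\ell(qx,y)-c_\ell(x,y)|\le\sigma/8$ for $\ell\notin A$.

Since $f$ and $g$ are $c$-transforms, (7) bounds both $\|f-f\circ q\|_\infty$ and $\|g-g\circ q\|_\infty$ by $\Delta(\theta)/8$. Put
$$
\xi_n(\theta)=(\mu_n-\mu)(f\circ q)+(\nu_n-\nu)(g\circ q).
$$
It follows that
$$
\big|\mu_n(f)+\nu_n(g)-F-\xi_n(\theta)+\Delta(\theta)\big|\le\Delta(\theta)/2.
$$
On $\Theta^*$ we have $\Delta=0$, and the weights are supported on $A$ by (7). If $\widehat\theta$ is an empirical maximizer with weights $\widehat\alpha$, then
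$$
\max_{\Theta^*}\xi_n\ \le\ F_n^A-F\ \le\ F_n-F\ \le\ \xi_n(\widehat\theta)-\tfrac12\Delta(\widehat\theta).\tag{8}
$$
In particular, $|F_n-F|\le\|\xi_n\|_\infty$ and $\Delta(\widehat\theta)\le4\|\xi_n\|_\infty$.

**Entropy.** Each $f\circ q$ or $g\circ q$ is specified by a fixed finite number of functions on an $s$-dimensional cube. These are uniformly bounded and have the form
$$
x\mapsto\inf_y\Big\{\sum_{\ell\in A}\alpha_\ell|x^{(\ell)}-y^{(\ell)}|^p+\varphi(y)\Big\}.
$$
We use Bronshtein's theorem [15]: on a fixed $s$-dimensional cube, the concave functions with supremum norm and Lipschitz constant at most $\Lambda$ have uniform metric entropy $O((\Lambda/u)^{s/2})$ at scale $u$.

For $p\ge2$, our functions are uniformly Lipschitz and become concave after subtracting a fixed multiple of $|x|^2$. Their entropy is $O(u^{-s/2})$.

For $p<2$, replace $|\cdot|^p$ by $(|\cdot|^2+\delta^2)^{p/2}$, where $\delta=u^{1/p}\le1$. This changes each function by at most $u$. The new costs are uniformly Lipschitz and have Hessians bounded above by $p\delta^{p-2}I$. Bronshtein's theorem with $\Lambda=O(\delta^{p-2})$ gives entropy $O(u^{-s/p})$.

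In both cases, Dudley's chaining bound [16] yields
$$
\mathbb E\|\xi_n\|_\infty\lesssim n^{-1/2}+\inf_{0<t<1}\Big\{t+n^{-1/2}\int_t^1u^{-s/(2\beta)}du\Big\}.
$$
With (7) and (8), this proves the three rates.

**Limit law.** If $s<2\beta$, the entropy integral converges, so both classes are Donsker [16]. Thus $\sqrt n\,\xi_n$ converges weakly in $C(\Theta)$ and is asymptotically equicontinuous.

Since $\Delta(\widehat\theta)\to0$ in probability, compactness gives $\operatorname{dist}(\widehat\theta,\Theta^*)\to0$ in probability. Consequently,
$$
\xi_n(\widehat\theta)\le\max_{\Theta^*}\xi_n+o_{\mathbb P}(n^{-1/2}).
$$
All terms in (8) therefore agree up to $o_{\mathbb P}(n^{-1/2})$. On $\Theta^*$ we have $f\circ q=f$ and $g\circ q=g$, so the continuous mapping theorem gives the stated limit. ∎

## Proof of Theorem 5

Rescale all costs by a common factor so that they lie in $[0,1]$. Changing one observation changes $F_n$ by at most $1/n$. Hence $\operatorname{Var}F_n=O(1/n)$, and it suffices to find the limit of $\mathbb EF_n$. The function $D$ is convex, so it is continuous on $(0,\infty)$. It is continuous at zero by Pinsker's inequality.

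**Lower bound.** By Lemma 6, the mean $\bar\pi$ of an optimal empirical plan satisfies $\mathrm{KL}(\bar\pi\,\|\,\mu\otimes\nu)\le\log n$. The reference measure is a product over groups, so relative entropy is superadditive. The marginal of $\bar\pi$ on some noise group therefore has relative entropy at most $(\log n)/L$. Thus
$$
\mathbb EF_n\ge\max_\ell\bar\pi(c_\ell)\ge\max\{F_0,\ D((\log n)/L)\}.
$$

**A sampling estimate.** Suppose that $\pi\in U(\mu,\nu)$ dominates a measure of mass at least $1-\delta$ whose density $\rho$ with respect to $\mu\otimes\nu$ satisfies $0\le\rho\le K$, where $K\ge1$. We claim that
$$
\mathbb EF_n\le\max_\ell\pi(c_\ell)+4\delta+C\sqrt{K\log(2L)/n},\tag{9}
$$
with an absolute constant $C$. We may assume that $K\log(2L)\le n$.

Put $\Gamma_{ij}=\rho(X_i,Y_j)/n^2$. Conditionally on either argument, $\rho$ has mean at most $1$ and variance at most $K$. Each marginal of $\Gamma$ is therefore within expected $\ell_1$ distance $\delta+\sqrt{K/n}$ of the uniform vector.

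By [17, Lemma 7], a nonnegative matrix can be changed into a coupling by an $\ell_1$ perturbation of at most twice the sum of its two marginal errors. For $\Gamma$, this perturbation has expectation at most $4\delta+4\sqrt{K/n}$.

Let $\bar c_\ell(x)=\int\rho(x,y)c_\ell(x,y)\,d\nu(y)$. This function lies in $[0,1]$ almost surely and has mean at most $\pi(c_\ell)$. Bernstein's inequality, applied conditionally on $X_i$, gives
$$
\mathbb E\max_\ell\Big|\frac1n\sum_j\rho(X_i,Y_j)c_\ell(X_i,Y_j)-\bar c_\ell(X_i)\Big|\le C\sqrt{K\log(2L)/n}.
$$
Hoeffding's inequality gives $\mathbb E\max_\ell|(\mu_n-\mu)(\bar c_\ell)|\le C\sqrt{\log(2L)/n}$. These three estimates prove (9).

**Upper bound.** Fix $\delta\in(0,1)$. Partition the signal space into finitely many small cells. On each pair of cells, replace an optimal signal plan by the product of the conditional marginals, keeping the mass of that pair. This gives a plan $\pi_0$ with cost at most $F_0+\delta$. Its density with respect to the product of its marginals is bounded by some $K_0<\infty$.

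If $r=0$, apply (9) to $\pi_0\otimes(\lambda\otimes\lambda)^{\otimes L}$ with $K=K_0$, and let $\delta\to0$.

If $r>0$, take $0<r'<r''<r$, and let $\gamma$ attain $D(r')$. By the law of large numbers, the density of $\pi=\pi_0\otimes\gamma^{\otimes L}$ is at most $K=K_0e^{r''L}$ with $\pi$-probability tending to one. Restrict $\pi$ to this event and apply (9). Since $K\log(2L)/n\to0$,
$$
\limsup\mathbb EF_n\le\max\{F_0+\delta,\ D(r')\}+4\delta.
$$
Letting $\delta\to0$ and $r'\uparrow r$ completes the proof. ∎
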